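# How Often Can the LLM Cache Oracle Be Called? Noise Stability of the Knapsack Optimum and the Cost of Waiting

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the knapsack Oracle of an LLM cache bandit can be called too often, even when calls are free. With heterogeneous query sizes, one request can change the entire recommended cache, and each newly recommended query must miss before it can be stored. We prove that the exact knapsack optimum is nevertheless noise stable. For arbitrary integer sizes, a Gaussian perturbation of relative strength $a$ changes it on an expected $a\cdot\mathrm{polylog}(NM)$ share of the traffic, where $N$ is the number of queries and $M$ is the cache size. This is tight up to logarithms and improves the bound from the isolation lemma by a factor of $\sqrt N$. With fixed cost estimates, calling the Oracle in every round causes $\widetilde O(\sqrt{NT}+N^{4/3}T^{1/3})$ waiting misses in $T$ rounds, and the leading term is tight. In contrast, lower confidence bounds on the costs can cause $\Omega(N\sqrt T)$ waiting misses.

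## 1 Introduction

A response cache lets an LLM service answer a repeated query without paying for inference again. Zhu et al. [1] formulated cache selection as a bandit problem with equal query sizes. Yang et al. [2] extended it to heterogeneous sizes with the algorithm VSOCB. There, a knapsack Oracle recommends a cache, entries outside the recommendation are dropped, and the algorithm waits for the recommended queries to arrive.

In [2], Oracle calls are rationed to save computation. However, a call also has a price in regret, since a query that is recommended but not yet stored still misses. We call this a *waiting miss*. With equal sizes, a request can only bring the requested query into the recommendation, so there is nothing to wait for. With heterogeneous sizes, it is unclear whether an Oracle that is called in every round ever lets the cache fill up.

The question raises two challenges. (1) The exact knapsack optimum is unstable in the worst case [6], and the sizes are arbitrary. (2) The isolation lemma [7, 8] bounds the probability that one query is close to changing status. It does not prevent many queries from being close at the same time, and these are the events that empty the cache.

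We resolve both. The main contributions are:

1) *A short description of the optimal cache:* The Oracle's output is always given by one threshold per query. The whole vector of thresholds comes from a fixed list and takes only polylogarithmically many bits to specify.

2) *A joint form of the isolation lemma:* Using this structure, we show that the events on which a large share of the traffic is close to changing status are much rarer than isolation alone can certify.

3) *The source of thrashing:* Fluctuating popularity estimates cause few waiting misses. Pessimistic cost estimates cause polynomially more, because they keep steering the Oracle back to a tie.

**Theoretical Analysis.** These ideas give three results.

1) *Noise stability:* Every knapsack with integer sizes is as stable as a single threshold, up to a factor $\mathrm{polylog}(NM)$ (Theorem 4.4).

2) *Every-round calls with frozen costs:* For all sizes and popularities, there are $\widetilde O(\sqrt{NT}+N^{4/3}T^{1/3})$ waiting misses. For noise-free costs this also bounds the regret (Theorem 4.5).

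3) *Every-round calls with pessimistic costs:* Two distinct sizes suffice for $\Omega(N\sqrt T)$ waiting misses (Theorem 5.1).

**Table 1: Overview of the results.**

| Quantity | Setting | Bound |
|---|---|---|
| Traffic moved by noise $a$ | any sizes, isolation alone | $O(a\sqrt N)$ |
| Traffic moved by noise $a$ | any sizes, Theorem 4.4 | $\widetilde\Theta(a)$ |
| Waiting misses | equal sizes, frozen costs | $0$ |
| Waiting misses | any sizes, frozen costs, Theorem 4.5 | $\widetilde\Theta(\sqrt{NT})$ |
| Waiting misses | two sizes, pessimistic costs, Theorem 5.1 | $\Omega(N\sqrt T)$ |

*Bounds are worst case over instances. The last two rows assume that $T$ exceeds a fixed power of $N$.*

## 2 Related work

**Cache for LLMs:** The model is that of [1, 2], and [3] extends the setting to semantic matches. The regret bound $\widetilde O(\sqrt{MNT})$ of [2] concerns a schedule with $O(N\log T)$ calls. In adversarial caching, switching costs [4] and unequal sizes [5] are handled by designing suitably stable algorithms. We study the stability of the unmodified exact Oracle.

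**Knapsack problem:** The closest work is by Kumabe and Yoshida [6]. They show that deleting a random item can change the exact optimum in $\Omega(N)$ items on average, and they obtain stability by passing to approximate solutions. The isolation lemma [7], the winner gap of Beier and Vöcking [8] and the smoothed stability radii of Friedlander [9] apply to arbitrary 0/1 problems. They control whether the optimum changes at all. We control how much it changes, including at noise levels where it changes almost surely.

**Noise stability:** Several random optimization problems are chaotic, meaning that vanishing noise moves the optimum far away [10]. See also [11] on stability under small perturbations. Halfspaces [12] and intersections of few halfspaces [13] are noise stable. We know of no earlier result of this kind for the knapsack optimum with arbitrary sizes.

We borrow three ideas. The halving step in Lemma A.1 is the disambiguation argument of Alon, Hanneke, Holzman and Moran [14]. Bounding the boundary of a monotone set by a correlation follows Kane [13]. Splitting a Gaussian rotation into small ones follows [15, 16].

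## 3 Problem Setting

### 3.1 Caches and the Oracle

There is a set $\mathcal Q$ of $N\ge2$ queries. Query $q$ has a positive integer size $S(q)$, a popularity $P(q)>0$, and a random cost in $[c_1,c_2]$ with mean $C^*(q)$, where $c_1>0$. A set is *feasible* if its total size is at most $M$. We identify sets with their indicator vectors and call $P(G)=\sum_{q\in G}P(q)$ the *mass* of $G$.

**Oracle.** Given $w\in\mathbb R^{\mathcal Q}$, the Oracle returns the feasible set $x(w)$ maximizing $\langle w,x\rangle$. Ties go to the lexicographically smallest indicator vector. Queries of value zero are therefore never selected, so the sizes of unseen queries are not needed. Which of two sets wins depends only on $w$ and their difference, which gives:

**(M)** Raising values inside $x(w)$ and lowering values outside it leaves $x(w)$ unchanged.

### 3.2 Online Learning

Requests $q_1,q_2,\dots$ are i.i.d. from $P$, and $q_t$ is served from the cache $\mathcal M_{t-1}$. A hit is free. A miss incurs and reveals an independent cost sample. Since an evicted answer is lost, updates must satisfy $\mathcal M_t\subseteq\mathcal M_{t-1}\cup\{q_t\}$. The learner also keeps a recommendation $\widehat{\mathcal M}_t\supseteq\mathcal M_t$.

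**Learning objective.** Let $w^*(q)=P(q)C^*(q)$ and $\mathcal M^*=x(w^*)$. Define
$$Reg(T)=\sum_{t\le T}\mathbb E\langle w^*,\mathcal M^*-\mathcal M_{t-1}\rangle,\qquad Wait(T)=\mathbb E\,\#\{t\le T:q_t\in\widehat{\mathcal M}_{t-1}\setminus\mathcal M_{t-1}\}.$$
Adding and subtracting the recommendation gives
$$c_1Wait(T)\le Reg(T)\le c_2Wait(T)+\sum_{t\le T}\mathbb E\langle w^*,\mathcal M^*-\widehat{\mathcal M}_{t-1}\rangle.\tag{1}$$

The symbols $\widetilde O$ and $\lesssim$ hide factors polylogarithmic in $N,M,T$ and constants depending on $c_1,c_2$.

## 4 Every-Round Calls with Frozen Costs

### 4.1 Algorithm

> **Algorithm 1: Recommend and wait in every round**
>
> Start with $\mathcal M_0=\widehat{\mathcal M}_0=\emptyset$. For $t=1,\dots,T$:
> 1. Serve $q_t$. Update the request counts $Z_t(q)$ and the cost estimates $\widehat C_t(q)$.
> 2. Set $w_t(q)=Z_t(q)\widehat C_t(q)$ and $\widehat{\mathcal M}_t=x(w_t)$.
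> 3. Set $\mathcal M_t=\widehat{\mathcal M}_t\cap(\mathcal M_{t-1}\cup\{q_t\})$.

**Relation to VSOCB:** This is the recommend-and-wait rule of [2] without its invoking policy. Popularity is estimated by plain counts, as in [1]. Step 3 may admit $q_t$ in a round with a call, since otherwise the cache would stay empty.

**Frozen costs:** In this section $\widehat C_t(q)$ is the cost observed at the first request for $q$. These estimates are independent of the request sequence. They are exact when costs are noise-free, for example when a deterministic answer is priced by its length.

### 4.2 Oracle Stability Bound

We first describe the Oracle's possible outputs.

**Theorem 4.1.** *Fix positive numbers $\widehat C(q)$ and an integer $R\ge1$. There is a list $\mathcal T\subseteq\mathbb Z^{\mathcal Q}$ with*
$$\ln|\mathcal T|=O\big(\log(M+1)\log^2N\log(R+1)\big)$$
*such that for every $z\in\{0,\dots,R\}^{\mathcal Q}$, some $\theta\in\mathcal T$ satisfies $x(\widehat Cz)=\{q:z_q\ge\theta_q\}$. Here $\widehat Cz$ is the coordinatewise product.*

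Now let the values be independent, with arbitrary distributions. Write $w(q)=f_q(U_q)$, where the $U_q$ are independent and uniform on $(0,1)$ and each $f_q$ is nondecreasing. By (M), the other coordinates determine a point $\tau_q\in[0,1]$ with the following property. As $U_q$ varies, $x(w)$ is one fixed set containing $q$ for $U_q>\tau_q$, and one fixed set avoiding $q$ for $U_q<\tau_q$.

**Definition 4.2.** (Fragile query): Query $q$ is *$\kappa$-fragile* if $|U_q-\tau_q|\le\kappa/\sqrt{P(q)}$. Let $D_G(\kappa)$ be the mass of the $\kappa$-fragile queries in $G$.

Fragility is a realized version of a small complementary gap in [2], in the following sense.

**(F)** Suppose that, for every $q$, each closed interval of length $g$ contains $w(q)$ with probability at most $\kappa/\sqrt{P(q)}$. If $y$ is feasible and $\langle w,x(w)-y\rangle\le g$, then every $q\in x(w)\triangle y$ is $\kappa$-fragile.

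Indeed, moving $w(q)$ by more than $g$ in favor of $y$ changes the optimum, and so by (M) it changes the status of $q$. Hence $f_q$ maps all points between $U_q$ and $\tau_q$ into an interval of length $g$.

**Lemma 4.3.** *There is $1\le\Lambda=O(\log^{3/2}(M+1)\log^{9/2}N)$ such that every $G\subseteq\mathcal Q$ of mass $m>0$ satisfies:*

*(1) $\mathbb E D_G(\kappa)\le2\kappa\sqrt{Nm}$;*

*(2) if $0<\varepsilon\le1$ and $\varepsilon\ge\Lambda\kappa\sqrt N$, then*
$$\mathbb E\big[D_G(\kappa)\,\mathbb I\{D_G(\kappa)\ge\varepsilon\sqrt m\}\big]\le\Lambda\kappa\sqrt{m/\varepsilon}.$$

Part (1) is isolation. Part (2) is the new estimate: when many queries are fragile together, $N$ is replaced by $1/\varepsilon$.

**Theorem 4.4.** *Let $\mu\in\mathbb R^{\mathcal Q}$ be arbitrary, let $\xi,\xi'$ be independent standard Gaussian vectors, and put*
$$w^a(q)=\mu(q)+\sqrt{P(q)}\,(\xi_q\cos a+\xi'_q\sin a).$$
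*For all sizes and all $a\in[0,\pi/2]$,*
$$\mathbb E\,P\big(x(w^0)\triangle x(w^a)\big)\le O\big(a\log^{3/2}(M+1)\log^{11/2}N\big).$$

The proofs are in Appendices A–C. The scale $\sqrt{P(q)}$ is that of the sampling error in a request count. For uniform $P$, the theorem says that $\widetilde O(aN)$ items change on average. If all queries fit and $\mu=0$, the left side equals $a/\pi$, so only the logarithms can be improved. In particular, knapsacks of polynomial capacity are not chaotic under perturbation of the values.

### 4.3 Waiting Bound

Both lower bounds in this paper use the following instance.

**Two-size instance:** Let $N=2n+1$ and $M=n(n+1)$. Group $A$ has $n+1$ queries of size $n$, and group $B$ has $n$ queries of size $n+1$. Each group has mass $1/2$, spread uniformly. Every cost equals $1$, and the learner is told that $[c_1,c_2]=[1,2]$.

**Theorem 4.5.** *For Algorithm 1 with frozen costs:*

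*(1) on every instance, $Wait(T)=\widetilde O(\sqrt{NT}+N^{4/3}T^{1/3})$;*

*(2) if costs are noise-free, $Reg(T)$ obeys the same bound;*

*(3) on the two-size instance, $Wait(T)=\Omega(\sqrt{NT})$ for all sufficiently large $n$ and all $T\ge n^{40}$.*

The proof is in Appendices D and E. The first term dominates once $T\ge N^5$. Counting the popularity vector's estimation error alone already gives the bound $O(\sqrt{NT})$ in (1), so waiting adds only logarithmic factors to that guarantee. No lower bound on the popularities is needed.

## 5 Every-Round Calls with Pessimistic Costs

### 5.1 Pessimistic Estimator

Let $\nu_t(q)$ be the number of misses of $q$, and let $\overline C_t(q)$ be their average cost. The estimator of [2], with $\delta=1/T$, is
$$\widehat C_t(q)=\max\Big\{0,\ \overline C_t(q)-(c_2-c_1)\sqrt{\lambda/\nu_t(q)}\Big\},\qquad\lambda=\tfrac12\ln(8T^2N).$$
Unseen queries have value zero. The estimates now depend on the past contents of the cache, so the values are no longer independent.

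### 5.2 Thrashing Bound

**Theorem 5.1.** *On the two-size instance, Algorithm 1 with the pessimistic estimator has $Wait(T)=\Omega(N\sqrt T)$, and hence $Reg(T)=\Omega(N\sqrt T)$, for all sufficiently large $n$ and all $T\ge n^{40}$.*

The proof is in Appendix E. A miss shrinks a query's confidence radius and a hit does not. Whichever group is out of the cache therefore gains on the other, and each overtaking empties the cache. The frozen estimator has regret $\widetilde O(\sqrt{NT})$ on the same instance, so at $T=n^{40}$ the two differ by a factor $\widetilde\Omega(\sqrt N)$. Limiting Oracle calls under pessimism thus has a statistical purpose as well as a computational one.

## 6 Conclusion

We showed that the exact knapsack optimum is noise stable for arbitrary integer sizes. As a result, an LLM cache with fixed cost estimates can follow its Oracle in every round. Lower confidence bounds on the costs destroy this property.

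Some limitations remain. We do not know whether the term $N^{4/3}T^{1/3}$ is necessary, and we prove no upper bound matching Theorem 5.1. For noisy costs, Theorem 4.5 bounds the waiting misses but not the regret, because frozen estimates stay inaccurate. We have not optimized the logarithms or the exponent $40$.

## Appendix A: Proof of Theorem 4.1

Put $H_0=\log_2(M+1)\log_2(N+1)\ln(N+1)$.

**Lemma A.1.** *For every $v\in\mathbb R^{\mathcal Q}$ there is a list $\mathcal B(v)\subseteq\{0,1\}^{\mathcal Q}$ with $\ln|\mathcal B(v)|\le H_0$ and the following property. For every $w$, some $b\in\mathcal B(v)$ satisfies, for all $q$,*
$$q\in x(w),\ w(q)\le v(q)\ \Rightarrow\ b_q=1,\qquad\quad q\notin x(w),\ w(q)\ge v(q)\ \Rightarrow\ b_q=0.$$

*Proof.* These requirements define a partial labeling $\pi_w$ of $\mathcal Q$. A family of partial labelings *shatters* $V$ if each of the $2^{|V|}$ full labelings of $V$ is the restriction of a member.

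Suppose that the $\pi_w$ shatter $V$. For $E\subseteq V$, choose $w$ such that $\pi_w$ labels $E$ by $1$ and $V\setminus E$ by $0$. By (M), replacing $w$ by $v$ on $V$ does not change $x(w)$. Since $x(w)\cap V=E$, the size of $E$ is at most $M$. Moreover, $E$ wins under $v$ against every other $E'\subseteq V$ of equal size, because exchanging $E$ for $E'$ in $x(w)$ is feasible.

Two sets cannot each win against the other. So the subsets of $V$ have distinct sizes in $\{0,\dots,M\}$, and $|V|\le d:=\log_2(M+1)$.

For a family $\mathcal H$ of these labelings, let $s(\mathcal H)\le(N+1)^d$ count its shattered sets. Let $\mathcal H_{q,i}$ consist of the members that label $q$ by $i$. Then
$$s(\mathcal H_{q,0})+s(\mathcal H_{q,1})\le s(\mathcal H).$$
Indeed, neither subfamily shatters a set containing $q$, and if both shatter $V$, then $\mathcal H$ shatters both $V$ and $V\cup\{q\}$. Let $b(\mathcal H)_q$ be the label $i$ with the larger $s(\mathcal H_{q,i})$, with ties going to $0$.

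Given $w$, start from the family of all labelings. While $b(\mathcal H)$ contradicts $\pi_w$ at some $q$, replace $\mathcal H$ by $\mathcal H_{q,\pi_w(q)}$. The family still contains $\pi_w$, so $s\ge1$, and each step at least halves $s$. There are therefore at most $d\log_2(N+1)$ steps. The sequence of queries used determines the final $b(\mathcal H)$, and there are at most $(N+1)^{d\log_2(N+1)}$ such sequences. ∎

*Proof of Theorem 4.1.* Write $x=x(\widehat Cz)$. We run a binary search for all queries at once. Start with $[l_q,r_q]=[0,R+1]$, and maintain $l_q\le z_q$ for $q\in x$ and $z_q<r_q$ for $q\notin x$.

In each step, put $k_q=\lfloor(l_q+r_q)/2\rfloor$ and take $b\in\mathcal B(\widehat Ck)$ from Lemma A.1. For each $q$ with $l_q<r_q$, set $r_q=k_q$ if $b_q=1$, and $l_q=k_q+1$ otherwise. The lemma preserves the invariant.

After $\lceil\log_2(R+2)\rceil$ steps we have $l_q=r_q=:\theta_q$ and $x=\{q:z_q\ge\theta_q\}$. Given the earlier steps, each step has at most $e^{H_0}$ outcomes. ∎

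## Appendix B: Proof of Lemma 4.3

We use Chernoff's bound in the following form. If $X$ is a sum of independent variables in $[0,b]$, then
$$\Pr(X>2\mathbb EX+ub)\le e^{-u}.\tag{2}$$

Write $\delta_q=\kappa/\sqrt{P(q)}$ and $D=D_G(\kappa)$. Given the other coordinates, $q$ is fragile with probability at most $2\delta_q$. Hence $\mathbb ED\le2\kappa\sum_{q\in G}\sqrt{P(q)}\le2\kappa\sqrt{Nm}$, which is part (1).

Let $H=(H_0+1)\log_2N+1$. We prove that, for every $\beta=2^{-K}$ with integer $K\ge1$,
$$\mathbb E\Big(D-8H\big(\beta m+\kappa\sqrt{Nm}\big)\Big)^+\le8H\kappa\sqrt{m/\beta}.\tag{3}$$

This implies part (2). Take the largest such $\beta\le\varepsilon/(32H)$, and take $\Lambda=128H^{3/2}$. The subtracted term is then at most $\varepsilon\sqrt m/2$. On the event $D\ge\varepsilon\sqrt m$ we have $D\le2(D-\varepsilon\sqrt m/2)$, and (3) gives the claim.

If $\beta\le1/N$, then (3) follows from part (1). So assume $K\le\log_2N$.

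**Step 1: a search that is insensitive to small changes.** Write $x=x(w)$. Each query starts with the interval $J_q^0=[0,1)$. At level $k=1,\dots,K$, let $v(q)$ be the value of $f_q$ at the midpoint of $J_q^{k-1}$. Call $q$ *active* if $U_q\in J_q^{k-1}$.

Let $b^k$ be the first member of $\mathcal B(v)$, in a fixed order, that satisfies two conditions for every active $q$:

- if $U_q$ is in the lower half of $J_q^{k-1}$ and $q\in x$, then $b^k_q=1$;
- if $U_q$ is in the upper half of $J_q^{k-1}$ and $q\notin x$, then $b^k_q=0$.

Such a member exists by Lemma A.1. For every $q$, active or not, let $J_q^k$ be the lower half if $b_q^k=1$ and the upper half otherwise. Call the other half $I_q^k$ *discarded*, and give it the label $b_q^k$.

The transcript $\pi(U)=(b^1,\dots,b^K)$ lies in a deterministic set $\Pi$ with $|\Pi|\le e^{KH_0}\le e^H/N$. Each $\pi\in\Pi$ partitions $[0,1)$, for each $q$, into $I_q^1,\dots,I_q^K$ and a remainder $J_q^K$ of length $\beta$. Two properties hold.

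(i) If $U_q\in I_q^k$, then $x_q$ equals the label of $I_q^k$. This restates the two conditions above.

(ii) Moving $U_q$ within $I_q^k$ without crossing $\tau_q$ leaves $\pi(U)$ unchanged. Indeed, $x$ does not change. By induction on the level, $q$ is active and in the same half up to level $k$, and inactive afterwards. So every level sees the same list and the same conditions.

**Step 2: queries that are set aside.** Call $q\in G$ *light* if $P(q)\le\beta m$. The fragile queries of $G$ that are not light have expected mass at most
$$2\kappa\sum_{q\in G}\frac{P(q)}{\sqrt{\beta m}}=2\kappa\sqrt{m/\beta}.$$

Call a light query *$\pi$-exceptional* if $U_q$ is within $\beta+\delta_q$ of an endpoint of its partition under $\pi$. This includes the case $U_q\in J_q^K$. For fixed $\pi$, these events are independent and have probability at most $2(K+1)(\beta+\delta_q)$. So the exceptional mass has mean at most $E_0=2H(\beta m+\kappa\sqrt{Nm})$.

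Let $B_q$ be the event that, for some $\pi\in\Pi$, the $\pi$-exceptional queries other than $q$ have mass above $2E_0+H\beta m$. By (2) and a union bound, $\Pr(B_q)\le1/N$. This event does not involve $U_q$.

Let $B$ be the event that the $\pi(U)$-exceptional mass exceeds $2E_0+(H+1)\beta m$. It implies every $B_q$. Therefore
$$\mathbb E[D\,\mathbb I_B]\le\sum_{q\in G}P(q)\frac{2\delta_q}{N}\le2\kappa\sqrt m.$$
Outside $B$, the exceptional mass is at most the term subtracted in (3).

**Step 3: the remaining queries.** Define a function $\psi_q^\pi$ on $[0,1)$. On a discarded interval $[l,r)$ with label $1$, it equals $\mathbb I_{[r-\beta,r)}-\mathbb I_{[l,l+\beta)}$. On one with label $0$, it equals the negative of this. On $J_q^K$ it is zero. We claim that, for light $q$,
$$\Pr(q\text{ is fragile and not }\pi(U)\text{-exceptional})\le\frac{\delta_q}{\beta}\,\mathbb E\,\psi_q^{\pi(U)}(U_q).\tag{4}$$

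Fix the other coordinates. Consider the values $U_q>\tau_q$ that lie in a discarded interval of their own transcript. By (i) and (ii), they split into disjoint pieces $I\cap(\tau_q,1)$. On each piece the transcript is constant, and $I$ is one of its discarded intervals, with label $1$.

On $I$, the function $\psi_q^\pi$ is nondecreasing and has integral zero. Its integral over the piece is therefore nonnegative. Suppose that the piece contains a fragile, non-exceptional point. Then $\tau_q$ lies in $I$ at distance at least $\beta$ from both ends, so the integral equals $\beta$. The fragile points of the piece have measure at most $\delta_q$.

The case $U_q<\tau_q$ is symmetric. At all other points, $\psi=0$ and $q$ is exceptional. Summing over the pieces proves (4).

By (4), the light, fragile, non-exceptional queries have expected mass at most
$$\frac\kappa\beta\,\mathbb E\max_{\pi\in\Pi}\sum_{q\text{ light}}\sqrt{P(q)}\,\psi_q^\pi(U_q).$$
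For fixed $\pi$, the summands are independent, centered and bounded by $\sqrt{\beta m}$. Their total variance is at most $2K\beta m$. Bernstein's inequality bounds the expected maximum by
$$\sqrt{4K\beta mH}+H\sqrt{\beta m}/3\le3H\sqrt{\beta m}.$$
This step thus contributes at most $3H\kappa\sqrt{m/\beta}$. Adding the two contributions from Step 2 proves (3). ∎

## Appendix C: Proof of Theorem 4.4

Let $\phi(a)$ be the expectation in the theorem. The pair $(w^b,w^{b+a})$ has the same law as $(w^0,w^a)$. The triangle inequality therefore gives $\phi(a)\le k\phi(a/k)$ for every positive integer $k$. It suffices to prove
$$\limsup_{a\to0}\phi(a)/a=O(\Lambda\log N)$$
for each fixed instance. We may assume that there are at least two feasible sets.

Let $x$ and $y$ be the best and second-best feasible sets under $w^0$, and let $d=P(x\triangle y)$. Put $R=\ln(1/a)$. We discard two events, each of probability $o(a)$.

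- The first is that some $|\xi_q|$ or $|\xi'_q|$ exceeds $R$. Outside it, $\|w^a-w^0\|_1\le2NRa$.
- The second is that three distinct feasible sets have $w^0$-values within $2NRa$ of each other. Three distinct 0/1 vectors are affinely independent and $w^0$ has a bounded density, so this has probability $O(R^2a^2)$.

Outside these events, $x(w^a)\in\{x,y\}$. The variable
$$\zeta=d^{-1/2}\sum_q\sqrt{P(q)}\,\xi'_q(y_q-x_q)$$
is standard Gaussian and independent of $w^0$. Outside the discarded events, $|\zeta|\le R\sqrt N$. If $x(w^a)=y$, then for small $a$,
$$\langle w^0,x-y\rangle\le\langle w^a-w^0,y-x\rangle\le a\sqrt d\,|\zeta|+a^2RN\le a\sqrt d\,(|\zeta|+1).$$
If also $d\le\varepsilon$, then (F) shows that all of $x\triangle y$ is $\kappa$-fragile with $\kappa=a\sqrt\varepsilon(|\zeta|+1)$.

Condition on $\zeta$, with $|\zeta|\le R\sqrt N$. By Lemma 4.3(1), the case $d\le1/N$ contributes at most $2a(|\zeta|+1)$ to $\phi(a)$. For each $\varepsilon\in\{1,\frac12,\frac14,\dots\}$ with $\varepsilon>1/N$, the case $d\in(\varepsilon/2,\varepsilon]$ contributes at most
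$$\mathbb E\big[D_{\mathcal Q}(\kappa)\,\mathbb I\{D_{\mathcal Q}(\kappa)\ge\varepsilon/2\}\big]\le\sqrt2\,\Lambda a(|\zeta|+1).$$
Here Lemma 4.3(2) applies for all small $a$, because $aR\to0$. Sum over the $O(\log N)$ scales and average over $\zeta$. ∎

Using only Lemma 4.3(1), with $\varepsilon=1$, the same argument gives the first row of Table 1.

## Appendix D: Proof of Theorem 4.5(1) and (2)

Assume $N\le T$, since otherwise both bounds are trivial. Condition on the frozen estimates $\widehat C(q)\in[c_1,c_2]$.

Let the requests arrive as a Poisson process of rate one. The counts $Z_q(t)$ are then independent Poisson processes. Write $w(t)=\widehat CZ(t)$ and $x(t)=x(w(t))$, and let $\mathcal M(t)$ be the cache. Fewer than $T$ requests arrive by time $2T$ with exponentially small probability, so
$$Wait(T)\le O(1)+\int_1^{2T}\mathbb E\,P\big(x(t)\setminus\mathcal M(t)\big)\,dt.\tag{5}$$

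We first show that recent recommendations are still nearly optimal.

**Lemma D.1.** *Let $t\le2T$, let $h\le t/2$ be a positive integer, and put $r=\sqrt{h/t}$. Suppose $\max\{1/N,1/h,r^2N\}\le\varepsilon\le1$. With probability $1-O(1/T)$, every $u\in[t-h,t]$ with $P(x(t)\triangle x(u))\le\varepsilon$ satisfies*
$$\langle w(t),x(t)-x(u)\rangle\lesssim\sqrt{h\varepsilon}.$$

*Proof.* With probability $1-O(1/T)$, at most $4T$ requests arrive by time $2T$, and no two are within $T^{-2}$ of each other. It then suffices to treat the $O(T^3)$ times $u=t-jT^{-2}$. Also, $x(t)=\{q:Z_q(t)\ge\theta_q\}$ for some $\theta$ in the list $\mathcal T$ of Theorem 4.1 with $R=4T$.

Fix $u$ and $\theta$. We allow each estimate below a failure probability of $T^{-4}/|\mathcal T|$, which costs only polylogarithmic factors. A union bound then covers all $u$ and $\theta$.

Put $s=t-u$, $y=x(u)$, $Y_q=Z_q(t)-Z_q(u)$ and $\overline Y_q=Y_q-sP(q)$. Then
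$$Z(t)=\tfrac tuZ(u)+\overline Y-\tfrac su\big(Z(u)-uP\big).$$
Since $y$ is optimal at time $u$,
$$\langle w(t),x(t)-y\rangle\le\sum_q\widehat C(q)\overline Y_q\,(x_q(t)-y_q)+c_2\tfrac su\|Z(u)-uP\|_1.\tag{6}$$
The hypothesis on $\varepsilon$ implies $N\le t$. By Poisson concentration, the last term is $\lesssim(h/t)\sqrt{Nt}\le\sqrt{h\varepsilon}$.

If $P(x(t)\triangle y)\le\varepsilon$, only queries with $P(q)\le\varepsilon$ contribute to the sum in (6). We restrict all sums below to these queries. Define
$$x_q^\theta=\mathbb I\{Z_q(t)\ge\theta_q\},\qquad z_q^\theta=\mathbb I\{Z_q(u)+\lfloor sP(q)\rfloor\ge\theta_q\},\qquad\chi_q=|x_q^\theta-z_q^\theta|.$$

Every atom of a Poisson variable with mean $\alpha$ has probability at most $\alpha^{-1/2}$. Hence
$$\Pr(\chi_q=1\mid Y_q)\le\frac{|Y_q-\lfloor sP(q)\rfloor|}{\sqrt{uP(q)}}.$$
Also, $\mathbb E(Y_q-\lfloor sP(q)\rfloor)^2\le2sP(q)$. By Cauchy–Schwarz,
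$$\mathbb E\sum_q|\overline Y_q|\chi_q\le2h\sqrt{N/t}\le2\sqrt{h\varepsilon},\qquad\mathbb E\sum_qP(q)\chi_q\le2r\le2\varepsilon.$$
The last inequality uses $r^2=(r^2N)(1/N)\le\varepsilon^2$.

Both sums have independent terms. Those of the second are at most $\varepsilon$. Those of the first are $\lesssim\sqrt{h\varepsilon}$ with high probability, because $h\varepsilon\ge1$. Truncating at that level and applying (2) gives
$$\sum_q|\overline Y_q|\chi_q\lesssim\sqrt{h\varepsilon},\qquad\sum_qP(q)\chi_q\lesssim\varepsilon.\tag{7}$$

The vector $z^\theta-y$ is determined by $Z(u)$, so it is independent of $Y$. Bernstein's inequality for Poisson variables gives
$$\sum_q\widehat C(q)\overline Y_q(z_q^\theta-y_q)\lesssim\Big(h\sum_qP(q)|z_q^\theta-y_q|\Big)^{1/2}+1.\tag{8}$$

Now take the $\theta$ with $x^\theta=x(t)$. By (7), the sum on the right of (8) is $\lesssim\varepsilon$. Substitute $x(t)-y=(x^\theta-z^\theta)+(z^\theta-y)$ into (6), and apply (7) and (8). ∎

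*Proof of part (1).* Fix $t$ and put $\ell=\lceil\ln T\rceil$. Queries with $P(q)<8\ell/t$ contribute at most $8\ell N/t$ to the integrand of (5). This integrates to $\widetilde O(N)$.

Split the other queries into $O(\log T)$ classes on which $p\le P(q)<2p$, where $p$ is a power of $1/2$. Fix a class $G$ of mass $m$, and set $h=\ell/p\le t/2$ and $r=\sqrt{h/t}$. Note that $hm\le2\ell N$.

A query of $G$ is requested during $(t-h,t]$ with probability at least $1-1/T$. If it is also recommended throughout $[t-h,t]$, then it is cached at time $t$. So it remains to bound the mass of
$$F=G\cap\bigcup_{u\in[t-h,t]}\big(x(t)\triangle x(u)\big).$$

Apply Definition 4.2 to the independent values $w(t)$. An interval of length $g$ contains $w(t)(q)$ with probability at most $(g/c_1+1)/\sqrt{tP(q)}$. By (F) and Lemma D.1, there is a polylogarithmic $\Lambda_1\ge1$ such that, with probability $1-O(1/T)$, every difference $x(t)\triangle x(u)$ of mass at most $\varepsilon$ consists of $\kappa_\varepsilon$-fragile queries, where
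$$\kappa_\varepsilon=\Lambda_1r\sqrt\varepsilon.$$
We use this for $\varepsilon\ge\varepsilon_0:=\max\{1/N,\,1/h,\,(2\Lambda\Lambda_1r)^2N\}$. If $\varepsilon_0>1$, then $P(F)\le\sqrt m\lesssim r^2N\sqrt m$, and (9) below holds trivially. So assume $\varepsilon_0\le1$.

*Small changes.* By Lemma 4.3(1), the differences of mass at most $\varepsilon_0$ contribute to $\mathbb EP(F)$ at most
$$2\kappa_{\varepsilon_0}\sqrt{Nm}\lesssim r\sqrt m+\sqrt{Nm/t}+r^2N\sqrt m.$$

*Large changes.* Let $\varepsilon>\varepsilon_0$ be a power of $1/2$, and evaluate $D_G$ and $D_{\mathcal Q}$ at $\kappa_\varepsilon$. If some difference has mass in $(\varepsilon/2,\varepsilon]$, then $D_{\mathcal Q}\ge\varepsilon/2$. So all such differences together contribute at most
$$D_G\,\mathbb I\{D_{\mathcal Q}\ge\varepsilon/2\}\le2\sqrt m\,D_{\mathcal Q}\,\mathbb I\{D_{\mathcal Q}\ge\varepsilon/2\}+D_G\,\mathbb I\{D_G\ge\varepsilon\sqrt m\}.$$
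The choice of $\varepsilon_0$ ensures $\varepsilon/2\ge\Lambda\kappa_\varepsilon\sqrt N$. Lemma 4.3(2) therefore bounds the expectation by $O(\Lambda\kappa_\varepsilon\sqrt{m/\varepsilon})\lesssim r\sqrt m$.

Summing over the $O(\log N)$ scales and using $hm\lesssim N$, we obtain
$$\mathbb EP(F)\lesssim\sqrt{N/t}+\frac{N^2}{t\sqrt m}.\tag{9}$$
We also have $P(F)\le m$, and $\min\{m,N^2/(t\sqrt m)\}\le(N^2/t)^{2/3}$. Hence $\mathbb EP(F)\lesssim\sqrt{N/t}+(N^2/t)^{2/3}$. Summing over the classes and integrating in (5) proves part (1). ∎

*Proof of part (2).* With noise-free costs, $\widehat{\mathcal M}_t$ is optimal for the values $C^*Z_t/t$. Hence
$$\mathbb E\langle w^*,\mathcal M^*-\widehat{\mathcal M}_t\rangle\le c_2\,\mathbb E\|Z_t/t-P\|_1\le c_2\sqrt{N/t}.$$
Sum over $t$ and apply inequality (1). ∎

## Appendix E: Proofs of Theorems 4.5(3) and 5.1

Throughout, $n$ is large and $T\ge n^{40}$. The feasible sets are $A$ and the sets of at most $n$ queries. We use two observations.

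(a) Suppose that $w_t(q)=(1+O(n^{-3}))\,tP(q)$ for all $q$. Then each query of $B$ is worth more than each query of $A$, so the Oracle returns $A$ or $B$.

(b) Suppose that the recommendation switches between $A$ and $B$ in round $s$. Then $\mathcal M_s\subseteq\{q_s\}$, so $P(\mathcal M_t)\le1/4$ for $s\le t<s+\lfloor n/2\rfloor$. If $\widehat{\mathcal M}_t\in\{A,B\}$ for such a $t$, then round $t+1$ is a waiting miss with conditional probability at least $1/4$.

The process $W_t=Z_t(A)-Z_t(B)$ is a simple random walk.

*Proof of Theorem 4.5(3).* Here $w_t=Z_t$. With probability $1-O(1/T)$, the hypothesis of (a) holds for all $t\in[T/4,T]$. For $t\in[T/2,T)$, the event $W_{t-\lfloor n/2\rfloor}<0<W_t$ has probability $\Omega(\sqrt{n/T})$. It forces a recent switch, so (b) applies. Summing over $t$ gives $\Omega(\sqrt{nT})$. ∎

*Proof of Theorem 5.1.* We may assume $Wait(T)\le N\sqrt T$, since otherwise we are done. Write $\rho_t(q)=\sqrt{\lambda/\nu_t(q)}$, so that $w_t(q)=Z_t(q)(1-\rho_t(q))^+$.

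Let $k_t(q)$ count the rounds $s\le t$ with $q\notin\widehat{\mathcal M}_{s-1}$, and let $\nu'_t(q)$ count the requests for $q$ in those rounds. Then $\nu_t(q)-\nu'_t(q)$ is the number of waiting misses of $q$.

Put $t_0=\lceil T/2\rceil$ and divide $(t_0,T]$ into blocks of $n$ rounds, dropping an incomplete last block. Let $\sigma_t=1$ if $\widehat{\mathcal M}_t=A$, and $\sigma_t=-1$ otherwise. For $t$ in a block $(u,u+n]$, put $\bar\sigma_t=\sigma_u$, and put $\bar\sigma_t=0$ outside the blocks.

Call round $t$ *good* if there have been at most $T^{3/4}$ waiting misses so far and, for all $s\le t$, each of the martingales
$$Z_s(q)-sP(q),\qquad\nu'_s(q)-k_s(q)P(q),\qquad W_s,\qquad\sum_{i\le s}\bar\sigma_i(W_i-W_{i-1})$$
is at most $4\sqrt{\lambda s}$ in absolute value. By the inequalities of Markov and Azuma, round $T$ is good with probability at least $1/2$. The estimates in Steps 1–3 hold in good rounds.

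**Step 1: only $A$ and $B$ are recommended.** Let $T_1=\lceil T^{3/4}\rceil$. At most $T_1/4+N$ rounds increase a counter $k(q)$ that is below $T_1/(4N)$. So for some $s\in(T_1/2,T_1)$, every query outside $R:=\widehat{\mathcal M}_s$ has $k_s(q)\ge T_1/(4N)$.

Such a query has $\nu_s(q)\ge\sqrt T$, and hence $\rho_s(q)\le\eta:=\sqrt\lambda\,T^{-1/4}=O(n^{-5})$. Also, $|Z_s(q)/s-P(q)|\le\eta$ for every $q$.

For $q\in R$, choose $R'\in\{A,B\}$ with $q\notin R'$. Since $R$ is optimal for $w_s$,
$$P(R'\setminus R)-2N\eta\le P(R\setminus R')-P(q)\min\{1,\rho_s(q)\}+N\eta.$$
Since $P(R)\le1/2=P(R')$, this gives $\rho_s(q)=O(N^2\eta)=O(n^{-3})$. The radii never increase, so (a) applies for all $t\ge T_1$. In particular, the margin $X_t=w_t(A)-w_t(B)$ satisfies $\sigma_tX_t=|X_t|$.

**Step 2: each group is out half of the time.** Let $a_t$ and $b_t$ count the rounds $s\in(T_1,t]$ with $\widehat{\mathcal M}_{s-1}\ne A$ and $\widehat{\mathcal M}_{s-1}\ne B$, respectively. For $t\ge T/4$ and $q\in A$ we have $\nu_t(q)=P(q)(a_t+O(t/n))$, and likewise for $B$. Moreover,
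$$X_t=W_t-\sum_{q\in A}Z_t(q)\rho_t(q)+\sum_{q\in B}Z_t(q)\rho_t(q).\tag{10}$$

Suppose that $t\ge T/4$, $\widehat{\mathcal M}_t=A$ and $b_t\ge t/2$. Then $a_t\le t/2$ and $X_t\ge0$, so (10) gives
$$\sqrt{n\lambda t}\,\Big(1-\sqrt{t/(2b_t)}-O(1/n)\Big)\le4\sqrt{\lambda t}.$$
Thus $b_t\le(\frac12+O(n^{-1/2}))t$. The counter $b$ grows only after $A$ is recommended, so this bound holds for every $t\ge t_0$. The same argument applies to $a_t$, and $a_t+b_t=t-T_1$.

Consequently, for $t\ge t_0$ and $\gamma_t=2\sqrt{n\lambda/t}$,
$$\nu_t(q)=\big(\tfrac12+O(n^{-1/2})\big)Z_t(q),\qquad\rho_t(q)=\big(1+O(n^{-1/2})\big)\gamma_t,\qquad|X_t|=O(\sqrt{\lambda T}).\tag{11}$$

**Step 3: the margin drifts towards zero.** A hit increases $Z(q)\rho(q)$ by $\rho(q)$. A miss changes it by
$$\rho(q)\Big(1-\frac{Z(q)}{2\nu(q)}+O\big(1/\nu(q)\big)\Big)=O(\gamma_tn^{-1/2}),$$
by (11). Hits belong to the recommended group. Writing $\Delta$ for the increment in round $t$, we get
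$$\sigma_{t-1}(\Delta X_t-\Delta W_t)=-\gamma_t\,\mathbb I\{\text{round }t\text{ is a hit}\}+O(\gamma_tn^{-1/2}).\tag{12}$$
If $T$ is good, (11) shows that the blocks contain at least $T/5$ hits. The sum of (12) over the blocks is then at most $-\frac25\sqrt{n\lambda T}+O(\sqrt{\lambda T})$.

**Step 4: the drift forces switches.** Call a block *switching* if $\sigma$ changes in one of its good rounds. Let $J$ be the number of switching blocks. For such a block $(u,u+n]$, let $s$ be the round of its first change.

Suppose that $T$ is good. Every block satisfies
$$\sigma_u(X_{u+n}-X_u)\ge|X_{u+n}|-|X_u|-2|X_{u+n}|\,\mathbb I\{\text{the block is switching}\}.$$
In a switching block, $|X_s|\le2$. Since $n\gamma_t=o(1)$, it follows that $|X_{u+n}|\le3+|W_{u+n}-W_s|$. For the same reason, replacing $\sigma_{t-1}$ by $\bar\sigma_t$ in (12) changes the sum by at most $1$ per switching block.

Sum over the blocks. Both $|X_{t_0}|$ and $\sum_t\bar\sigma_t\Delta W_t$ are $O(\sqrt{\lambda T})$, so
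$$\sum_{\text{switching blocks}}\big(7+2|W_{u+n}-W_s|\big)\ge\tfrac13\sqrt{n\lambda T}.$$
This holds with probability at least $1/2$. Each $s$ is a stopping time, so the left side has expectation at most $(7+2\sqrt n)\,\mathbb EJ$. Therefore $\mathbb EJ=\Omega(\sqrt{\lambda T})$.

Finally, take every second switching block, omitting the last two. This gives at least $(J-2)/2$ disjoint runs of $\lfloor n/2\rfloor$ good rounds to which (b) applies. Hence
$$Wait(T)\ge\tfrac18\lfloor n/2\rfloor\,(\mathbb EJ-2)=\Omega(N\sqrt T).$$
The regret bound follows from inequality (1). ∎
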